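# On Approximating Fractional Cut Covers Without the Ellipsoid Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fractional cut cover of a graph assigns non-negative weights to the cuts so that every edge receives total weight at least 1. Neto and Ben-Ameur proved that the least total weight of such a cover can be approximated in polynomial time within $1/\alpha+\epsilon$, where $\alpha\approx 0.878$ is the Goemans–Williamson constant. Their proofs depend on the ellipsoid method or on a semidefinite programming solver. We give a short self-contained proof whose only algorithmic prerequisite is Gaussian elimination. It also removes the $\epsilon$: the optimal value is approximated within $1/\alpha$ in deterministic polynomial time.

**Keywords:** graph cuts, fractional covering, approximation, conditioning

## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and $m\geq 1$ edges $e_1,\dots,e_m$. For $S\subseteq V$, the *cut* $\delta(S)$ consists of the edges joining $S$ to $V\setminus S$. The *fractional cut cover problem* is the linear program

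$$(FC)\begin{cases} Z^*_{FC}=\min \sum_{S\subseteq V}\lambda_S\\ \text{s.t.}\\ \quad \sum_{S:\,e\in\delta(S)}\lambda_S\geq 1,\ \forall e\in E,\\ \quad \lambda\geq 0.\end{cases}$$

Dividing a feasible solution by its total weight turns it into a probability distribution. Hence $Z^*_{FC}=1/\theta^*$, where

$$(P)\qquad \theta^*=\max_{\lambda}\ \min_{e\in E}\ \Pr_{S\sim\lambda}\big(e\in\delta(S)\big)$$

and $\lambda$ ranges over the probability distributions on subsets of $V$. The uniform distribution shows that $\theta^*\geq 1/2$.

We are concerned with approximating $Z^*_{FC}$ within the inverse of the constant

$$\alpha=\min_{0<t\leq\pi}\ \frac{2}{\pi}\,\frac{t}{1-\cos t}.$$

Taking $t=3\pi/4$ gives $\alpha<0.88$. The main result of Neto and Ben-Ameur [15, Proposition 9 and Corollary 4] is that a value $\overline Z$ with

$$Z^*_{FC}-\epsilon\leq \overline Z\leq\left(\tfrac1\alpha+\epsilon\right)Z^*_{FC}\tag{1}$$

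can be computed in time polynomial in $n$ and $\log(1/\epsilon)$.

We prove (1) with $\epsilon=0$, and thus for all $\epsilon>0$ at once. The idea is to write an optimal distribution as the average of $2m$ distributions, so that each edge is cut with certainty by one of them. Hyperplane rounding loses nothing on an edge that is cut with certainty. Rounding the $2m$ parts separately therefore gives every edge a surplus of order $1/m$. This surplus pays for all computational errors, so a crude iteration can replace a high-precision solver.

### Contents of the paper

Section 2 reviews the known proofs and the origin of our tools. The main result is proved in Section 3. Section 4 gives a direct proof of the exact formula of [15] for weakly bipartite graphs, and Section 5 concludes.

## 2 Related work

Šámal [17] bounded $Z^*_{FC}$ in terms of the vector chromatic number of Karger, Motwani and Sudan [10]. Let $\rho$ be the minimum of $\max_{ij\in E}Y_{ij}$ over the positive semidefinite matrices $Y$ with unit diagonal. His lower bound and the upper bound of [15, Proposition 17] read

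$$\frac{2}{1-\rho}\leq Z^*_{FC}\leq\frac{\pi}{\arccos\rho}.\tag{2}$$

Two proofs of the approximation result appear in [15]. The first runs the ellipsoid method on the dual of $(FC)$, separating with the derandomized Goemans–Williamson algorithm [7,13]. The second, which is the simplest earlier proof we know, combines (2) with the computation of $\rho$ to high precision. The inequalities (2) take only a few lines. The bulk of that proof lies in the theorem it quotes, the polynomial-time solvability of the semidefinite program [8].

The closest later work is by Benedetto Proença, de Carli Silva, Sato and Tunçel [2,3]. They treat weighted demands and sample explicit covers with any fixed ratio larger than $1/\alpha$. They too begin by solving a semidefinite program. First-order methods for programs of this kind are known (see, e.g., [11]), but their running time is polynomial in $1/\epsilon$. Substituting one into the earlier proof would therefore give a weaker statement than that of [15].

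Our tools are classical. Hyperplane rounding is due to Goemans and Williamson [7], and the passage from cut covers to positive semidefinite matrices is taken from [15,17]. Strengthening a relaxation by conditioning on one variable is the principle of lift-and-project [12]. Adding a small multiple of the identity before rounding also occurs in [3]. Our iteration is a form of the relaxation method of Agmon [1] and of Motzkin and Schoenberg [14], with Polyak's switching between feasibility and objective steps [16]. For the maximum cut problem, lower-order gains over $\alpha$ have been obtained by local improvement [4,6]. Our contribution is the splitting in Lemma 1 and its use to eliminate both the solver and the $\epsilon$.

## 3 An approximation of $Z^*_{FC}$ based on conditioning

This section proves the following result.

**Proposition 1.** *Given a simple graph with at least one edge, a rational number $\overline Z$ satisfying $Z^*_{FC}\leq\overline Z\leq\frac1\alpha Z^*_{FC}$ can be computed in deterministic polynomial time.*

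We work with lists $X=(X^1,\dots,X^{2m})$ of symmetric $V\times V$ matrices, and write $X^k_e=X^k_{ij}$ for an edge $e=ij$. A list is *admissible* if its entries lie in $[-1,1]$ and it has the *prescribed entries*

$$X^k_{ii}=1\quad(i\in V,\ 1\leq k\leq 2m),\qquad X^k_{e_k}=-1\quad(1\leq k\leq m).$$

Set

$$c_e(X)=\frac1{2m}\sum_{k=1}^{2m}\frac{1-X^k_e}{2},\qquad c(X)=\min_{e\in E}c_e(X),\qquad \eta=\frac1{100m}.$$

### 3.1 Splitting and rounding

**Lemma 1.** *There is an admissible list $W$ of positive semidefinite matrices with $c(W)=\theta^*$.*

*Proof.* Let $\lambda$ be optimal for $(P)$. For $k\leq m$, let $\lambda^k$ be $\lambda$ conditioned on the event $e_k\in\delta(S)$. This event has probability at least $1/2$, so $\lambda^k\leq2\lambda$. Hence $\lambda^{m+k}=2\lambda-\lambda^k$ is also a probability distribution, and $\lambda$ is the average of $\lambda^1,\dots,\lambda^{2m}$.

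Encode $S$ by the vector $s$ equal to $1$ on $S$ and $-1$ elsewhere, and let $W^k$ be the expectation of $ss^T$ under $\lambda^k$. This matrix is positive semidefinite, with unit diagonal and entries in $[-1,1]$. Moreover, $(1-W^k_e)/2$ is the probability that $e$ is cut under $\lambda^k$. Thus $W^k_{e_k}=-1$ for $k\leq m$, and $c_e(W)$ is the probability that $e$ is cut under $\lambda$. □

For the opposite direction, we recall hyperplane rounding [7]. A positive semidefinite matrix $Y$ with unit diagonal is the Gram matrix of unit vectors $(\sigma^i)_{i\in V}$ in $\mathbb R^V$. Draw a standard Gaussian vector $g$ and set $S=\{i: g^T\sigma^i\geq0\}$. The projection of $g$ onto a plane containing $\sigma^i$ and $\sigma^j$ has uniform direction. The directions separating $i$ from $j$ form two arcs, each of length $\arccos Y_{ij}$. Together with the definition of $\alpha$, this gives

$$\Pr\big(ij\in\delta(S)\big)=\frac{\arccos Y_{ij}}{\pi}\geq\alpha\,\frac{1-Y_{ij}}2.\tag{3}$$

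**Lemma 2.** *If $X$ is admissible and every $X^k+\eta I$ is positive semidefinite, then $\theta^*\geq\alpha\,c(X)+3\eta$.*

*Proof.* Choose $k\in\{1,\dots,2m\}$ uniformly and apply hyperplane rounding to $Y^k=(X^k+\eta I)/(1+\eta)$. Fix an edge $e$, and let $p_k$ be the probability that it is cut, given $k$. Since $|Y^k_e-X^k_e|\leq\eta$, inequality (3) yields

$$p_k\geq\alpha\,\frac{1-X^k_e}2-\frac\eta2\qquad\text{for all }k.$$

For the index $k\leq m$ with $e=e_k$, we have $X^k_e=-1$, so $Y^k_e<-0.99<\cos(0.95\pi)$. For this index,

$$p_k>0.95>\alpha\,\frac{1-X^k_e}2+0.07.$$

Averaging over $k$, the edge $e$ is cut with probability at least

$$\alpha\,c_e(X)-\frac\eta2+\frac{0.07}{2m}=\alpha\,c_e(X)+3\eta.$$

This holds for every edge, and the result follows from $(P)$. □

### 3.2 The algorithm

Regard a list as a vector with $N=2mn^2$ coordinates, with the usual inner product and Euclidean norm. Let $K$ be the integer $4N/\eta^2$. Start from the admissible list $X$ whose unprescribed entries are $0$, and perform the following iteration $K$ times.

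- **Step 1.** If some $X^k+\eta I$ is not positive definite, find $u\neq0$ with $u^TX^ku\leq-\eta\,u^Tu$. Let $A$ be the list with $A^k=uu^T/u^Tu$ and all other matrices zero. Go to Step 3.
- **Step 2.** Otherwise, *record* the value $c(X)$ and pick an edge $e=ij$ with $c_e(X)=c(X)$. Let $A$ be the list with $A^k_{ij}=A^k_{ji}=-\frac1{8m}$ for all $k$, and all other entries zero.
- **Step 3.** Replace $X$ by $X+\eta A$. Restore the prescribed entries, and move every other entry to the nearest multiple of $1/K$ in $[-1,1]$, breaking ties downwards.

After each iteration, the list $X$ is again admissible.

**Lemma 3.** *The algorithm runs in polynomial time and records a value larger than $\theta^*-\eta$.*

*Proof.* Suppose that no such value is recorded, and let $W$ be the list of Lemma 1. In every iteration we have $\|A\|\leq1$, and we claim that $\langle A,W-X\rangle\geq\eta$. In Step 1, this follows from $u^TW^ku\geq0$ and the choice of $u$. In Step 2,

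$$\langle A,W-X\rangle=c_e(W)-c_e(X)\geq\theta^*-c(X)\geq\eta.$$

Consequently,

$$\|X+\eta A-W\|^2=\|X-W\|^2-2\eta\langle A,W-X\rangle+\eta^2\|A\|^2\leq\|X-W\|^2-\eta^2.$$

As $W$ is admissible, restoring the prescribed entries and truncating the others to $[-1,1]$ cannot increase the distance to $W$. Rounding then moves each entry by at most $1/(2K)$. Its difference from the corresponding entry of $W$ stays in $[-2,2]$, so the square of this difference grows by at most $2/K$. The total increase is at most $2N/K=\eta^2/2$.

Thus $\|X-W\|^2$ drops by at least $\eta^2/2$ in each iteration, and by at least $2N$ in all. Its initial value is at most $N$, a contradiction.

For the running time, note that $K$ is polynomial in $n$ and that every iteration starts with multiples of $1/K$ in $[-1,1]$. Only Step 1 needs comment. Compute the leading principal minors $d_1,\dots,d_n$ of $M=X^k+\eta I$. If all are positive, then $M$ is positive definite. Otherwise, take the least $r$ with $d_r\leq0$; here $r\geq2$ because $d_1=1+\eta$. Write the leading $r\times r$ block of $M$ as $\begin{pmatrix}B&w\\ w^T&M_{rr}\end{pmatrix}$. The vector $u=(-B^{-1}w,1,0,\dots,0)$ satisfies

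$$u^TMu=M_{rr}-w^TB^{-1}w=d_r/d_{r-1}\leq0,$$

as required. Gaussian elimination computes rational determinants and solves rational linear systems in polynomial time [5]. □

*Proof of Proposition 1.* Let $b\in[0,1]$ be the largest recorded value. Lemmas 3 and 2 give

$$\theta^*<b+\eta\qquad\text{and}\qquad\alpha b+3\eta\leq\theta^*.$$

Compute a rational $a$ with $\alpha\leq a\leq\alpha+\eta$. (The function defining $\alpha$ exceeds $1$ on $(0,1]$ and is Lipschitz on $[1,\pi]$, so it suffices to evaluate it to $O(\log(1/\eta))$ digits at $O(1/\eta)$ points.) Then

$$\alpha\theta^*\leq a(b+\eta)\leq\alpha b+\eta(\alpha+b+\eta)\leq\alpha b+3\eta\leq\theta^*.$$

Since $Z^*_{FC}=1/\theta^*$, the number $\overline Z=\dfrac1{a(b+\eta)}$ has the required property. □

*Remark 1.* The bounds (2) were not used. Their known proofs are the one-matrix versions of the arguments in Subsection 3.1. The expectation of $ss^T$ under an optimal $\lambda$ shows that $\rho\leq1-2\theta^*$. The equality in (3), applied to a matrix attaining $\rho$, shows that $\theta^*\geq(\arccos\rho)/\pi$.

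## 4 The case of weakly bipartite graphs

Formulation $(P)$ also shortens the proof of [15, Proposition 12]. Consider the vectors $x\in[0,1]^E$ satisfying $\sum_{e\in C}x_e\leq|C|-1$ for all odd cycles $C$. The graph $G$ is *weakly bipartite* [9] if each such vector is a convex combination of incidence vectors of edge sets of bipartite subgraphs. The constant vector used below already appears in [15, Proposition 11]. We only bypass the dual program and the metric polytope.

**Proposition 2.** [15] *If $G$ is weakly bipartite and has a shortest odd cycle of length $\bar g$, then $Z^*_{FC}=\bar g/(\bar g-1)$.*

*Proof.* Every cut misses an edge of a given cycle of length $\bar g$, so $\theta^*\leq1-1/\bar g$. Conversely, the constant vector $x_e=1-1/\bar g$ satisfies all the odd cycle inequalities. Hence some random bipartite subgraph contains each edge with probability $1-1/\bar g$. The edge set of a bipartite subgraph lies in a cut, so $\theta^*\geq1-1/\bar g$. □

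## 5 Conclusion

Conditioning on one edge at a time creates a surplus of order $1/m$ in hyperplane rounding. With this surplus, approximating $Z^*_{FC}$ within $1/\alpha$ needs no duality, no derandomization, and no ellipsoid or interior-point method. As in [15], the output is a value, and the cover behind it is described only through a random experiment. The constants were chosen for ease of checking, and with $O(m^3n^2)$ iterations the algorithm is not meant for practical use. It would be interesting to know which other fractional covering problems admit a similar splitting.

## References

1. Agmon, S.: The relaxation method for linear inequalities. Canadian J. Math. 6 (1954) 382-392.
2. Benedetto Proença, N., de Carli Silva, M.K., Sato, C.M., Tunçel, L.: A primal-dual extension of the Goemans–Williamson algorithm for the weighted fractional cut-covering problem. Mathematical Programming (2025), doi:10.1007/s10107-025-02209-0.
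3. Benedetto Proença, N., de Carli Silva, M.K., Sato, C.M., Tunçel, L.: Maximum cuts and fractional cut covers: a computational study of a randomized semidefinite programming approach. arXiv:2604.17661 (2026).
4. Buhai, R.-D., Ghoshal, S., Huang, N., Kothari, P., Lee, E., Makarychev, K., Makarychev, Y.: Optimal algorithms and hardness for Max-Cut in bounded degree graphs. arXiv:2610.27216 (2026).
5. Edmonds, J.: Systems of distinct representatives and linear algebra. J. Res. Nat. Bur. Standards 71B (1967) 241-245.
6. Feige, U., Karpinski, M., Langberg, M.: Improved approximation of Max-Cut on graphs of bounded degree. J. Algorithms 43 (2002) 201-219.
7. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM 42 (1995) 1115-1145.
8. Grötschel, M., Lovász, L., Schrijver, A.: The ellipsoid method and its consequences in combinatorial optimization. Combinatorica 1 (1981) 169-197.
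9. Grötschel, M., Pulleyblank, W.R.: Weakly bipartite graphs and the max-cut problem. Oper. Res. Lett. 1 (1981) 23-27.
10. Karger, D., Motwani, R., Sudan, M.: Approximate graph coloring by semidefinite programming. J. ACM 45 (1998) 246-265.
11. Lee, Y.T., Padmanabhan, S.: An $\widetilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. arXiv:1903.01859 (2019).
12. Lovász, L., Schrijver, A.: Cones of matrices and set-functions and 0-1 optimization. SIAM J. Optim. 1 (1991) 166-190.
13. Mahajan, S., Ramesh, H.: Derandomizing approximation algorithms based on semidefinite programming. SIAM J. Comput. 28 (1999) 1641-1663.
14. Motzkin, T.S., Schoenberg, I.J.: The relaxation method for linear inequalities. Canadian J. Math. 6 (1954) 393-404.
15. Neto, J., Ben-Ameur, W.: On fractional cut covers. Discrete Applied Mathematics 265 (2019) 168-181.
16. Polyak, B.T.: A general method of solving extremum problems. Soviet Math. Doklady 8 (1967) 593-597.
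17. Šámal, R.: Cubical coloring – fractional covering by cuts and semidefinite programming. Discrete Mathematics and Theoretical Computer Science 17 (2) (2015) 251-266.
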